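# IMPORTANCE SAMPLING FROM AN OFFLINE SUMMARY: A CUBE ROOT LAW FOR MONTE CARLO QUERY MATCHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo query matching estimates the inner products of a query with $m$ documents over $n$ terms, using one probability vector for all documents. We ask how good this vector can be for the worst document if it is computed from the query and a short offline summary of the documents. The loss is the largest second moment of a sample, divided by the smallest value attainable for the same query. We show that probabilities proportional to cube roots of weighted fourth moments have loss at most $(2n)^{1/3}$. They require one stored number per term and $\mathcal O(n)$ online operations. No summary of polynomial size improves the order $n^{1/3}$, if there are at least as many documents as stored bits and queries can have $n^{2/3}$ nonzero elements. More generally, for $S\ge Cn\log n$ bits, queries with at most $n_z$ nonzero elements, and nonzero matrix elements of magnitude in $[2^{-n},2^n]$, the optimal worst-case loss is the larger of $1$ and
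$$\min\Big\{\sqrt{mn/S},\ \sqrt{n_z/\log S},\ (n/\log S)^{1/3}\Big\},$$
up to a factor $\mathcal O(\sqrt{\log n})$.

**Key words.** randomized algorithm, importance sampling, minimax variance, John ellipsoid, sketching, query matching

**AMS subject classifications.** 68W20, 65C05, 68P20, 68Q17

## 1. Introduction

The Monte Carlo algorithms of Drineas and Kannan [7] and Drineas, Kannan, and Mahoney [8] approximate a matrix product from a random sample of its summands. Eriksson-Bique, Solbrig, Stefanelli, Warkentin, Abbey, and Ipsen [9] apply them to query matching. There the rows of an $m\times n$ matrix $A$ are documents, the columns $A^{(j)}$ are terms, and a query $b$ assigns the scores $Ab$ to the documents. Every score is estimated with the same probabilities
$$q_j=\frac{\|A^{(j)}\|_2\,|b_j|}{\sum_{t}\|A^{(t)}\|_2\,|b_t|},\qquad 1\le j\le n. \tag{1.1}$$

These probabilities have two virtues. They minimize the variance averaged over the documents, and they depend on $A$ only through $n$ numbers that can be prepared before the query arrives. A ranking, however, can be spoiled by a single bad estimate, and a document that matches the query well need not resemble an average document. This suggests the following question.

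> *How close can one come to the best probabilities for the worst document, if the online computation sees only the query and a short summary of the collection?*

We measure the loss by a ratio of second moments (section 2.1). The loss of (1.1) is at most $\sqrt m$, and it can reach $\sqrt m/2$ even if there are only two terms (section 2.2). Our main construction removes the dependence on $m$. It replaces the square roots of second moments in (1.1) by cube roots of fourth moments,
$$p_j\ \propto\ \Big(\sum_{i=1}^m\lambda_iA_{ij}^4\,b_j^4\Big)^{1/3}, \tag{1.2}$$
where the document weights $\lambda_i$ are computed offline. The loss is at most $(2n)^{1/3}$ for every matrix and every query (section 2.3). Among probabilities proportional to $w_j|b_j|^\gamma$, with positive offline weights $w_j$ and a fixed $\gamma\ge 0$, only $\gamma=4/3$ can guarantee a loss of this order (section 2.4).

We then allow arbitrary summaries of $S\ge Cn\log n$ bits, and determine the optimal loss up to a factor $\mathcal O(\sqrt{\log n})$ for matrices whose nonzero elements have magnitude in $[2^{-n},2^n]$ (Theorem 3.1). For summaries of polynomial size, collections with $m\ge S$, and queries with up to $n^{2/3}$ or more nonzero elements, the optimal loss has exact order $n^{1/3}$ (Theorem 3.6).

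Minimizing the largest of several variances is a classical problem when all the data are available; see Chromy [3] for survey sampling and Beh and Morio [2] for importance sampling. Stich, Raj, and Jaggi [13] derive minimax probabilities from incomplete information, in the form of given elementwise bounds on one vector. In our problem the information is to be chosen, and it must serve all future queries.

The closest earlier results concern summaries of functions. For fixed $b$, our objective is a maximum of nonnegative linear forms in the variables $b_j^2/p_j$. The axis-aligned ellipsoids of Goemans, Harvey, Iwata, and Mirrokni [10] approximate such a maximum within a factor $\sqrt n$, which gives probabilities with loss $\mathcal O(\sqrt n)$. Badanidiyuru et al. [1] show that no summary of polynomial size approximates such functions with a better exponent. The weights in (1.2) come from the same kind of ellipsoid, and we compute them with a known iteration [4, 5]. What is new, to our knowledge, is that choosing probabilities is easier than approximating the objective: the exponent drops from $1/2$ to $1/3$, and it can drop no further.

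**Overview.** Section 2 treats probabilities that need one weight per term. Section 3 contains the upper and lower bounds for general summaries. Consequences for document ranking are given in section 4, and conclusions in section 5. Logarithms are to base 2, and $[n]\equiv\{1,\dots,n\}$.

## 2. One weight per term

We state the algorithm and the criterion in section 2.1. We analyze (1.1) and a variant for sparse queries in section 2.2, derive the cube root probabilities in section 2.3, and compare different exponents in section 2.4.

### 2.1. The algorithm

Algorithm 1 is [9, Algorithm 3] for a matrix vector product.

---
**Algorithm 1.** Query Matching [7, 9]

**Input:** real $m\times n$ matrix $A$, query $b$, sample size $c$, probabilities $p$ with $p_j>0$ whenever $b_jA^{(j)}\ne0$
**Output:** approximations $X_i$ to $(Ab)_i$, $1\le i\le m$

1. **for** $i=1:m$ **do**
2. &emsp;Draw $j_1,\dots,j_c$ independently according to $p$
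3. &emsp;$X_i=\frac1c\sum_{t=1}^c A_{i,j_t}b_{j_t}/p_{j_t}$
4. **end for**

---

Let $z_i\equiv(A_{i1}^2,\dots,A_{in}^2)$. For a nonnegative vector $z$ define
$$M(z,p)\equiv\sum_{j=1}^n\frac{z_jb_j^2}{p_j},$$
where a summand with zero numerator is zero, and any other summand with $p_j=0$ is infinite. Then $M(z_i,p)$ is the second moment of one sample for document $i$, and
$$\mathbf E[X_i]=(Ab)_i,\qquad \mathbf{Var}[X_i]=\frac1c\Big(M(z_i,p)-(Ab)_i^2\Big). \tag{2.1}$$
We set
$$M(p)\equiv\max_i M(z_i,p),\qquad M_*\equiv\min_p M(p),$$
and call $M(p)/M_*$ the *loss* of $p$. It is the factor by which $c$ must grow in order to restore the optimal variance bound $M_*/c$ for all documents.

We compare second moments because the optimal variance can vanish, for instance for a single nonnegative document and a nonnegative query. The term omitted from (2.1) does not depend on $p$. Our lower bounds also hold for the variance itself (section 3.3).

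Zero columns of $A$ can be deleted, along with the corresponding elements of $b$. For the upper bounds we therefore assume that $A$ has no zero columns and that $b\ne0$. We write $J$ for the support of $b$, and $p^*$ for a minimizer of $M(p)$. Note that $p^*_j>0$ for $j\in J$.

### 2.2. Square roots of second moments

Let $\mathcal Z$ be the set of nonnegative vectors that are bounded elementwise by a convex combination of $z_1,\dots,z_m$. This set is convex. Since $M(z,p)$ is linear and monotone in $z$, every $z\in\mathcal Z$ satisfies $M(z,p^*)\le M_*$. The Cauchy–Schwarz inequality then gives
$$\sum_{j}\sqrt{z_j}\,|b_j|\le\sqrt{M(z,p^*)}\le\sqrt{M_*},\qquad z\in\mathcal Z. \tag{2.2}$$

**Lemma 2.1.** *Let $w$ be a nonnegative vector that is positive on $J$, and define*
$$W\equiv\sum_j\sqrt{w_j}\,|b_j|,\qquad p_j\equiv\sqrt{w_j}\,|b_j|/W.$$
*If $z\in\mathcal Z$ and $z_j\le hw_j$ for all $j\in J$, then $M(z,p)\le W\sqrt{hM_*}$. If also $w\in\mathcal Z$, then $M(z,p)\le\sqrt h\,M_*$.*

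*Proof.* We have
$$M(z,p)=W\sum_{j\in J}\sqrt{z_j/w_j}\,\sqrt{z_j}\,|b_j|\le W\sqrt h\sum_j\sqrt{z_j}\,|b_j|.$$
Apply (2.2) to $z$ and, for the second claim, also to $w$. ∎

**Theorem 2.2.** *The probabilities (1.1) have loss at most $\sqrt m$. If $b$ has at most $n_z$ nonzero elements, then the probabilities*
$$p_j\propto\|A^{(j)}\|_\infty\,|b_j| \tag{2.3}$$
*have loss at most $\sqrt{n_z}$.*

*Proof.* For (1.1), apply Lemma 2.1 with $w=\frac1m\sum_iz_i\in\mathcal Z$ and $h=m$.

For (2.3), take $w_j=\max_iA_{ij}^2$ and $h=1$. From $M(p^*)=M_*$ it follows that $w_jb_j^2\le M_*p_j^*$ for every $j$. Hence $W^2\le n_z\sum_jw_jb_j^2\le n_zM_*$, and the first claim of Lemma 2.1 applies. ∎

The bound $\sqrt m$ is sharp up to a factor of 2. Let $A$ have $m-1$ rows $(1\ \ 0)$ and one row $(0\ \ 1)$, where $m\ge2$, and let $b=(1\ \ 1)^T$. Then $M_*=2$, while $M(q)=1+\sqrt{m-1}\ge\sqrt m$.

### 2.3. Cube roots of fourth moments

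In this example one document is outweighed by the others. Algorithm 2 reweights the rows of a nonnegative matrix so that this cannot happen. It is Cover's iteration for log-optimal portfolios [5]. The averaging and its analysis are those of Cohen, Cousins, Lee, and Yang [4] for John ellipsoids, specialized to diagonal matrices. We include the short proof.

---
**Algorithm 2.** Balancing the Rows [4, 5]

**Input:** nonnegative $m\times n$ matrix $G$ without zero columns
**Output:** probability vector $\lambda$ of length $m$

1. $N=\max\{1,\lceil\log m\rceil\}$, $\ \lambda^{0}=\frac1m(1\ \dots\ 1)^T$
2. **for** $t=0:N-1$ **do**
3. &emsp;$\lambda^{t+1}_i=\lambda^t_i\,d_i(\lambda^t)$ for all $i$, where $d_i(\lambda)\equiv\frac1n\sum_j G_{ij}/(G^T\lambda)_j$
4. **end for**
5. **return** $\lambda=\frac1N\sum_{t=0}^{N-1}\lambda^t$

---

**Lemma 2.3.** *For the output $\lambda$ of Algorithm 2, the vector $G^T\lambda$ is positive, and*
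$$\sum_{j=1}^n\frac{G_{ij}}{(G^T\lambda)_j}\le2n,\qquad1\le i\le m.$$

*Proof.* By induction, every nonzero row keeps a positive weight, so $G^T\lambda^t$ is positive. Since $\sum_i\lambda_i^td_i(\lambda^t)=1$, each $\lambda^t$ is a probability vector.

Fix a nonzero row $i$. The reciprocal of a positive linear function is log-convex, and so is a sum of such reciprocals. Thus $\log d_i$ is convex, and
$$\log d_i(\lambda)\le\frac1N\sum_{t=0}^{N-1}\log d_i(\lambda^t)=\frac1N\log\frac{\lambda_i^N}{\lambda_i^0}\le\frac{\log m}{N}\le1.\qquad∎$$

**Theorem 2.4.** *Let $\lambda$ be the output of Algorithm 2 for $G_{ij}=A_{ij}^4$, and let $u_j\equiv\sum_i\lambda_iA_{ij}^4$. For every query $b$, the probabilities*
$$p_j\equiv\frac{(u_jb_j^4)^{1/3}}{T},\qquad T\equiv\sum_{t}(u_tb_t^4)^{1/3}, \tag{2.4}$$
*have loss at most $(2n)^{1/3}$.*

*Proof.* We first bound $T$. The square of a sum of nonnegative numbers is at least the sum of their squares. Therefore
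$$M_*^2\ge\sum_i\lambda_i\Big(\sum_{j\in J}\frac{A_{ij}^2b_j^2}{p_j^*}\Big)^2\ge\sum_{j\in J}\frac{u_jb_j^4}{(p_j^*)^2}.$$
Hölder's inequality with exponents $3$ and $3/2$ gives
$$T=\sum_{j\in J}\Big(\frac{u_jb_j^4}{(p_j^*)^2}\Big)^{1/3}(p_j^*)^{2/3}\le M_*^{2/3}.$$
A second application of Hölder's inequality shows, for each document $i$, that
$$M(z_i,p)=T\sum_j|A_{ij}b_j|^{2/3}\Big(\frac{A_{ij}^4}{u_j}\Big)^{1/3}\le T\Big(\sum_j|A_{ij}b_j|\Big)^{2/3}\Big(\sum_j\frac{A_{ij}^4}{u_j}\Big)^{1/3}.$$
By (2.2) the second factor on the right is at most $M_*^{1/3}$. By Lemma 2.3 the third is at most $(2n)^{1/3}$. ∎

The offline work consists of $\mathcal O(\log m)$ passes over $A$. The storage and the online work are of the same order as for (1.1).

The ellipsoid mentioned in section 1 appears in the inequalities
$$\Big(\sum_ju_jy_j^2\Big)^{1/2}\le\max_i z_i^Ty\le\sqrt{2n}\,\Big(\sum_ju_jy_j^2\Big)^{1/2},\qquad y\ge0.$$
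With $y_j=b_j^2/p_j$, they yield only the loss $\sqrt{2n}$. The improvement in Theorem 2.4 comes from (2.2). A document that the ellipsoid underestimates by the full factor would force $M_*$ to be large as well.

### 2.4. Comparison of exponents

The probabilities (2.4) differ from (1.1) in the weights and in the power of $|b_j|$. Better weights alone cannot guarantee a loss below order $\sqrt n$.

**Theorem 2.5.** *Let $n\ge2$ and $\gamma\ge0$. Suppose that $p_j\propto w_j|b_j|^\gamma$, where the positive weights $w_j$ depend on $A$ in any way but do not depend on $b$. Then there are an $n\times n$ matrix and a query with loss at least*
$$\tfrac18\max\{n^{1-\gamma/2},\,n^{\gamma-1}\}.$$

*Proof.* Let $A$ be the identity, and number the terms so that $w_1$ is the smallest weight. Take $b_1=1$ and $b_j=n^{-1/2}$ for $j>1$. Then $M_*=\|b\|_2^2<2$, while
$$M(p)\ge1/p_1\ge1+(n-1)n^{-\gamma/2}\ge n^{1-\gamma/2}.$$

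Now let $A$ be the matrix of all ones, and let $w_1$ be the largest weight. Take $b_1=1$ and $b_j=1/n$ for $j>1$. Then $M_*=\|b\|_1^2<4$. Since $p_j\le n^{-\gamma}$ for $j>1$, we get $M(p)\ge(n-1)n^{\gamma-2}\ge n^{\gamma-1}/2$. ∎

The larger of the two exponents exceeds $1/3$ unless $\gamma=4/3$.

## 3. General summaries

We now drop all restrictions on the form of the probabilities. Section 3.1 describes the model and states the main theorem. Its upper bound is proved in section 3.2 and its lower bound in section 3.3.

### 3.1. Assumptions

A *rule with $S$ bits* consists of two maps. The offline map sends $A$ to a string $\sigma$ of $S$ bits. The online map sends $(\sigma,b)$ to a probability vector $p$, and has no other access to $A$. Both maps know $m$, $n$, $n_z$, and $S$. They may share a random seed, and their running times are unrestricted.

Since bits are counted, we consider $m\times n$ matrices whose nonzero elements have magnitude in $[2^{-n},2^n]$. Queries are real vectors with at most $n_z$ nonzero elements and $M_*>0$. The optimal loss is
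$$\rho\equiv\rho(m,n,n_z,S)\equiv\inf_{\text{rules}}\ \sup_{A,b}\ \frac{\mathbf E[M(p)]}{M_*},$$
where the expected value refers to the seed. Clearly $\rho\ge1$.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $m\ge1$, $n\ge2$, $1\le n_z\le n$, and $S\ge Cn\log n$, and define*
$$R\equiv\min\Bigg\{\sqrt{\frac{mn}{S}},\ \sqrt{\frac{n_z}{\log S}},\ \Big(\frac{n}{\log S}\Big)^{1/3}\Bigg\}.$$
*Then*
$$\frac R{32}\le\rho\le C\big(1+R\sqrt{\log n}\big).$$
*The upper bound is attained by a deterministic rule. The lower bound holds for all $S\ge2$, even if all elements of $A$ and $b$ are $0$ or $1$.*

The first expression in $R$ becomes small when the summary can hold a good fraction of the matrix. The other two do not involve $m$, and they decrease only logarithmically with $S$. For very large collections, additional storage therefore helps very little.

### 3.2. Upper bounds

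The idea is to split each document into two parts. Elements that are large compared to a weight vector $w$ are represented explicitly, and the rest are handled by Lemma 2.1.

**Lemma 3.2.** *Let $\mathcal Y\subset\mathcal Z$ be finite and nonempty, and let $w\in\mathcal Z$ be positive on $J$. For $h>0$ define*
$$H_i\equiv\{j\in J: A_{ij}^2>hw_j\}.$$
*Suppose that for each $i$ the restriction of $z_i$ to $H_i$ is bounded elementwise by a sum of $r$ vectors from $\mathcal Y$. Let $p'$ minimize $\max_{y\in\mathcal Y}M(y,p')$, and let $p''_j\propto\sqrt{w_j}\,|b_j|$. Then $p\equiv(p'+p'')/2$ has loss at most $2(r+\sqrt h)$.*

*Proof.* Write $z_i=z'+z''$, where $z'$ is the restriction to $H_i$. Since $\mathcal Y\subset\mathcal Z$, comparison with $p^*$ shows that $M(y,p')\le M_*$ for all $y\in\mathcal Y$. Hence $M(z',p')\le rM_*$. Lemma 2.1 gives $M(z'',p'')\le\sqrt h\,M_*$. Now use $p\ge p'/2$ and $p\ge p''/2$. ∎

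For a positive integer $L$, let $\mathcal Y_L\subset\mathcal Z$ be the set of all restrictions of $z_1,\dots,z_m$ to at most $L$ coordinates.

**Theorem 3.3.**

1. *For $h\ge1$, one can obtain loss at most $2+2\sqrt h$ from $n$ weights and at most $mn/h$ elements of $A$ with their positions.*
2. *From the set $\mathcal Y_L$ one can obtain loss at most $2+2\sqrt{2n_z/L}$.*
3. *From $\mathcal Y_L$ and $n$ weights one can obtain loss at most $2+5(n/L)^{1/3}$.*

*In each case the stored information does not depend on the query.*

*Proof.* For part 1, take $w=\frac1m\sum_iz_i$, and store the elements with $A_{ij}^2>hw_j$. There are at most $m/h$ of them in each column. Let $\mathcal Y$ consist of the stored parts of the $z_i$, and apply Lemma 3.2 with $r=1$.

For part 2, the vector $w$ is computed online. Apply Lemma 2.3 to the matrix whose rows are the vectors in $\mathcal Y_L$, with the columns outside $J$ removed. This gives a convex combination $w$ of vectors in $\mathcal Y_L$ that is positive on $J$ and satisfies
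$$\sum_{j\in J}y_j/w_j\le2n_z,\qquad y\in\mathcal Y_L.$$
Let $h=2n_z/L$. If some $H_i$ contained $L$ indices, the restriction of $z_i$ to these indices would violate the last inequality. Thus $|H_i|<L$, and Lemma 3.2 applies with $\mathcal Y=\mathcal Y_L$ and $r=1$.

For part 3, apply Lemma 2.3 offline with $G_{ij}=A_{ij}^2$. This gives a positive $w\in\mathcal Z$ with $\sum_jA_{ij}^2/w_j\le2n$ for all $i$. Set
$$r=\lceil(n/L)^{1/3}\rceil,\qquad h=\frac{2n}{rL}\le2\,(n/L)^{2/3}.$$
Then $|H_i|\le2n/h=rL$, so the restriction of $z_i$ to $H_i$ is a sum of $r$ vectors from $\mathcal Y_L$. By Lemma 3.2 the loss is at most $2+2(1+\sqrt2)(n/L)^{1/3}$. ∎

*Proof of the upper bound in Theorem 3.1.* It remains to count bits.

*Rounding.* Round the magnitude of each nonzero element of $A$ down to a power of 2. This changes every $M(p)$ by a factor between $1/4$ and $1$, and so costs a factor of at most 4 in the loss. Each $A_{ij}^2$ now has at most $2n+2$ possible values. Record the zero columns in $n$ bits, and delete repeated rows. At most $(2n+2)^n$ rows remain.

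All weights stored in Theorems 2.2, 2.4, and 3.3 then lie between $2^{-\mathcal O(n\log n)}$ and $2^{\mathcal O(n)}$. For the balanced weights this follows from Lemma 2.3. Each weight can therefore be stored to within a factor of 2 in $\mathcal O(\log n)$ bits. Doing so changes each probability, and hence the loss, by at most a constant factor. For sufficiently large $C$, the weights and the list of zero columns occupy at most $S/2$ bits. In particular,
$$\rho=\mathcal O\big(\min\{\sqrt{n_z},\,n^{1/3}\}\big). \tag{3.1}$$

*The first expression in $R$.* Let $h=\max\{1,\,C_1mn\log n/S\}$, where $C_1$ is a large constant. If $h>n$, then (3.1) already gives $\rho=\mathcal O(\sqrt h)$.

Otherwise use part 1 of Theorem 3.3, and set $t\equiv mn/h\le S/(C_1\log n)$. A set of $mn$ positions has at most $(e\,mn/t)^t=(eh)^t$ subsets of size at most $t$. Since $h\le n$, the positions and values of the stored elements need $\mathcal O(1+t\log n)$ bits, which is at most $S/2$. In both cases
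$$\rho=\mathcal O\big(1+\sqrt{mn\log n/S}\big).$$

*The other two expressions.* We claim that
$$\rho=\mathcal O\Bigg(1+\min\Bigg\{\sqrt{\frac{n_z\log n}{\log S}},\ \Big(\frac{n\log n}{\log S}\Big)^{1/3}\Bigg\}\Bigg).$$
If $S<8n^2$, then $\log S=\mathcal O(\log n)$, and the claim follows from (3.1).

Otherwise let $L\ge1$ be the largest integer with $(4n^2)^L\le S/2$, so that $\log S=\mathcal O(L\log n)$. A vector in $\mathcal Y_L$ is described by $L$ pairs of a position and a value. There are at most $(n(2n+2))^L\le(4n^2)^L$ such descriptions, and we store $\mathcal Y_L$ with one bit for each of them. Parts 2 and 3 of Theorem 3.3 prove the claim.

The best of the three bounds is $\mathcal O(1+R\sqrt{\log n})$. ∎

The rules in Theorem 3.3 solve a convex program online. Unlike those in section 2, they are not claimed to be fast.

### 3.3. Lower bounds

We construct collections in which the terms of a query come in groups of $K$ "synonyms." The best match uses exactly one synonym from each group. Good probabilities must favor these synonyms, but the summary is too short to record them. Encoding random bits in the data is a standard device for bounding the size of sketches; see, for instance, [11]. The facts about entropy and codes that we use can be found in [6] and [12].

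**Lemma 3.4.** *Let $f_1,\dots,f_\mu:[s]\to[Q]$ be words of which any two agree in at most $d$ positions. Let $K$ and $B$ be positive integers with*
$$m\ge\mu,\qquad n\ge BsQK,\qquad n_z\ge sK,$$
*and set $\theta\equiv\max\{1,dK/s\}$. For every rule with $S$ bits there are a matrix $A$ and a query $b$, both with elements in $\{0,1\}$, and a document $i$ with $(Ab)_i=s$, such that*
$$M_*\le2\theta s^2,\qquad \mathbf E[M(z_i,p)]\ge K\,2^{-S/(\mu sB)}\,s^2.$$
*In particular,*
$$\rho\ge\frac K{2\theta}\,2^{-S/(\mu sB)}.$$

*Proof.* Label $BsQK$ of the terms by quadruples $(\beta,t,a,v)\in[B]\times[s]\times[Q]\times[K]$. Let $g=(g_{i\beta t})$ be an array with elements in $[K]$, indexed by $[\mu]\times[B]\times[s]$. For $i\le\mu$, row $i$ of $A$ has ones at the terms
$$(\beta,\,t,\,f_i(t),\,g_{i\beta t}),\qquad\beta\in[B],\quad t\in[s].$$
All other elements of $A$ are zero. For each pair $(i,\beta)$, let the query $b^{i\beta}$ have ones at the $sK$ terms
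$$(\beta,\,t,\,f_i(t),\,v),\qquad t\in[s],\quad v\in[K],$$
and zeros elsewhere. The queries do not depend on $g$. Document $i$ shares $s$ terms with $b^{i\beta}$, and every other document shares at most $d$.

To bound $M_*$, assign probability $1/(2sK)$ to every term of the query. Add $1/(2s)$ to each of the $s$ terms shared with document $i$. The second moment is then at most $2s^2$ for document $i$, and at most $2dsK$ for all others. Hence $M_*\le2\theta s^2$.

Now fix a rule, and denote its seed by $\omega$. Let $\Lambda$ be the maximum of $\mathbf E[M(z_i,p)]$ over all $g$, $i$, and $\beta$, where $p$ is the output for the query $b^{i\beta}$. We may assume that $\Lambda$ is finite. Choose $g$ uniformly at random, independently of $\omega$. Since $\sigma$ has $S$ bits, the conditional entropy of $g$ satisfies
$$H(g\mid\sigma,\omega)\ge\mu sB\log K-S. \tag{3.2}$$

For fixed $(i,\beta)$, the vector $p$ is a function of $(\sigma,\omega)$. Abbreviate
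$$\pi_t\equiv p_{(\beta,t,f_i(t),g_{i\beta t})},\qquad P_t\equiv\sum_{v=1}^Kp_{(\beta,t,f_i(t),v)}.$$
Because $\Lambda$ is finite, $\pi_t>0$ almost surely. The numbers $p_{(\beta,t,f_i(t),v)}/P_t$ form a probability distribution on $[K]$ that is determined by $(\sigma,\omega)$. Thus Gibbs' inequality gives
$$H(g_{i\beta t}\mid\sigma,\omega)\le\mathbf E\big[\log(P_t/\pi_t)\big].$$
We have $\sum_tP_t\le1$ and $\sum_t1/\pi_t=M(z_i,p)$. By concavity of the logarithm,
$$\frac1s\sum_t\log P_t\le-\log s,\qquad\frac1s\sum_t\log\frac1{\pi_t}\le\log\frac{M(z_i,p)}s.$$
Together with Jensen's inequality, this yields
$$\frac1s\sum_tH(g_{i\beta t}\mid\sigma,\omega)\le\mathbf E\Big[\log\frac{M(z_i,p)}{s^2}\Big]\le\log\frac\Lambda{s^2}.$$
Summing over $i$ and $\beta$, and using the subadditivity of entropy, we obtain
$$H(g\mid\sigma,\omega)\le\mu sB\log(\Lambda/s^2).$$
Comparison with (3.2) shows that $\Lambda\ge K\,2^{-S/(\mu sB)}s^2$. ∎

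*Proof of the lower bound in Theorem 3.1.* Since $\rho\ge1$, we may assume that $R\ge4$. Set
$$K=\lfloor R/4\rfloor\ge R/8,\qquad d=\lceil\log S\rceil\le2\log S,\qquad s=dK,\qquad Q=6K,$$
so that $\theta=1$.

The fraction of all words that agree with a given word in at least $d$ positions is at most
$$\binom sdQ^{-d}\le\Big(\frac{es}{dQ}\Big)^d=\Big(\frac e6\Big)^d\le2^{-d}.$$
A greedy selection therefore produces $2^d$ words of which any two agree in fewer than $d$ positions. We use $\mu=\min\{m,2^d\}$ of them.

The definition of $R$ implies
$$sK=dK^2\le n_z,\qquad sQK=6dK^3\le n,\qquad 12K^2\le mn/S.$$
Let $B=\lfloor n/(6dK^3)\rfloor\ge1$. Then $B\ge n/(12dK^3)$, and so $sB\ge n/(12K^2)$.

If $\mu=m$, then $\mu sB\ge mn/(12K^2)\ge S$. If $\mu=2^d$, then $\mu sB\ge 2^d\ge S$ as well. Lemma 3.4 gives $\rho\ge K/4\ge R/32$. ∎

The first consequence is that the three formulas from section 2 make nearly the best use of the space they occupy.

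**Corollary 3.5.** *Let $S=\mathcal O(n\log n)$ and $S\ge n\ge2$. Every rule with $S$ bits has worst-case loss*
$$\Omega\Big(\min\{\sqrt m,\ \sqrt{n_z},\ n^{1/3}\}\big/\sqrt{\log n}\Big).$$
*The best of (1.1), (2.3), and (2.4) has loss at most $\min\{\sqrt m,\sqrt{n_z},(2n)^{1/3}\}$.*

For summaries of polynomial size, Reed–Solomon codes remove the logarithm from the cube root bound.

**Theorem 3.6.** *Let $\alpha$ be a positive integer, $1\le S\le\min\{m,n^\alpha\}$, and $n_z\ge n^{2/3}$. Then*
$$\rho\ge\frac{n^{1/3}}{48\alpha}.$$
*If also $S\ge Cn\log n$, then $\rho=\Theta(n^{1/3})$ for fixed $\alpha$.*

*Proof.* The bound is trivial for $n<64$. Otherwise Bertrand's postulate provides a prime $K$ with $n^{1/3}/2\le K\le n^{1/3}$, and then $K^6\ge n$. Set $d=6\alpha$. If $d\ge K$, the bound is again trivial, because $n^{1/3}/(48\alpha)\le K/(4d)<1$.

If $d<K$, the polynomials of degree at most $d$ over the field with $K$ elements give $K^{d+1}\ge n^\alpha\ge S$ words with $s=Q=K$. Any two agree in at most $d$ positions. Apply Lemma 3.4 with $\mu=S$, $B=1$, and $\theta=d$ to obtain
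$$\rho\ge\frac K{4d}\ge\frac{n^{1/3}}{48\alpha}.$$
The matching upper bound is (3.1). ∎

In both constructions, all nonzero documents have the same norm, and document $i$ has the unique largest score. The document that suffers is therefore the best match.

The lower bounds are also not an artifact of using second moments. By (2.1) and Lemma 3.4, the variance for document $i$ is at least $(K/2-1)s^2/c$ in both constructions. The optimal probabilities keep all variances at most $2\theta s^2/c$.

## 4. Application to information retrieval

We translate the loss into a guarantee for bucket rankings in section 4.1, and discuss the choice of probabilities in section 4.2.

### 4.1. Bucket ranking

A top-$k$-out-of-$l$ bucket ranking is correct if the $k$ best documents are among the $l$ documents with the largest estimates [9, section 4.1]. The standard median argument gives the following sufficient condition.

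**Corollary 4.1.** *Number the documents by decreasing score. Let $1\le k\le l<m$ and $0<\delta<1$, and let $p$ have loss at most $\rho_0$. Estimate each score by the median of $\nu$ independent runs of Algorithm 1, where $\nu\ge8\ln(m/\delta)$ is odd. If*
$$(Ab)_k-(Ab)_{l+1}>4\sqrt{\rho_0M_*/c},$$
*then the top-$k$-out-of-$l$ bucket ranking is correct with probability at least $1-\delta$.*

*Proof.* Let $\tau=2\sqrt{\rho_0M_*/c}$. By (2.1) and Chebyshev's inequality, a single estimate has error greater than $\tau$ with probability at most $1/4$. By Hoeffding's inequality, the median has such an error with probability at most $e^{-\nu/8}\le\delta/m$.

With probability at least $1-\delta$, all medians are therefore within $\tau$ of the scores. In that event each of the first $k$ documents is ranked above all documents $l+1,\dots,m$. ∎

### 4.2. Choice of probabilities

Since $m$, $n$, and $n_z$ are known when the query arrives, one can store all three weight vectors and use the formula with the smallest bound. For dense queries, the bounds for (1.1) and (2.4) cross when $m$ is of order $n^{2/3}$. Table 4.1 evaluates them for the dimensions of the matrices in [9, section 4]. Its entries are worst-case guarantees, and we have not run numerical experiments.

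**Table 4.1.** *Upper bounds on the loss.*

| Matrix | $m$ | $n$ | Bound for (1.1) | Bound for (2.4) |
|---|---|---|---|---|
| Reuters subset | 201 | 5601 | 14.2 | 22.4 |
| Wikipedia features | 200 | 198853 | 14.2 | 73.6 |
| Wikipedia pages | 203688 | 198853 | 451.4 | 73.6 |

The two matrices that are searched in [9] satisfy $m\le n^{2/3}$. In this regime, and for dense queries, Corollary 3.5 shows that (1.1) is optimal up to a factor $\mathcal O(\sqrt{\log n})$ among rules with $\mathcal O(n\log n)$ bits. It thus protects the worst document about as well as possible, although it was designed for the average one. For a collection as large as the full set of pages, the cube root probabilities have the stronger guarantee.

## 5. Conclusions

We studied how much the worst document loses when sampling probabilities are computed from an offline summary. Cube roots of balanced fourth moments limit the loss to $(2n)^{1/3}$, regardless of the number of documents, at the same online cost as column norms. For $m\ge S$ and $n_z\ge n^{2/3}$, this order is optimal among all summaries of polynomial size. Under the assumptions of Theorem 3.1, we determined the tradeoff between storage and loss up to a factor $\mathcal O(\sqrt{\log n})$.

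We have not closed this logarithmic gap in general. Our lower bounds concern second moments and variances rather than the probability of an incorrect ranking. They also do not cover rules that read elements of $A$ before choosing the probabilities.
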